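\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bmu}{\bar\mu}

\title{Condensation of adaptive weights in constrained overdamped Langevin dynamics for multimarginal optimal transportation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strictly correlated limit of Density Functional Theory is a multimarginal optimal transport problem with Coulomb cost. Alfonsi, Coyaud and Ehrlacher solve its relaxation by $N$ moment constraints with $K$ particles driven by a constrained Langevin process. For adaptive weights, they formally identify the limit $K\to\infty$ with an entropic regularization. We prove a lower bound that limits this picture. Consider the squared weight function and $M\ge3$ electrons confined to a convex body of $\R^3$, on which the marginal density is bounded above and away from zero. If the regularized problem has a minimizer, then its transport cost exceeds the relaxed optimum by at least $\kappa_0M^{4/3}$, where $\kappa_0>0$ depends only on the body and the density bounds. As a consequence, there is no minimizer when the noise level satisfies $\beta^2<4\kappa_0M^{4/3}$. For polynomial test functions we show what happens instead. At equilibrium, with probability tending to one as $K\to\infty$, at most $2N+2$ particles carry all the mass except a fraction $O(\beta^2M^{-4/3})$. The order of this fraction is optimal, and the lower bound fails for two electrons.
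\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Optimal transport problems with many marginal laws arise in economics, data science and physics, and their dimension makes them hard to solve numerically. This article concerns the one that comes from Density Functional Theory. In the strictly correlated limit \cite{BDG,CFK}, the interaction energy of $M$ electrons with density $M\mu$ is
\begin{equation}\label{eq:OT}
I(\mu)=\inf_\pi\int_{(\R^3)^M}c\,d\pi,\qquad c(x_1,\dots,x_M)=\sum_{i<j}\frac1{|x_i-x_j|},
\end{equation}
where all the marginal laws of $\pi$ are equal to $\mu$. If $\mu$ has a bounded density, the Lieb--Oxford inequality \cite{LO} shows that the independent coupling $\mu^{\otimes M}$ is optimal up to an error $O(M^{4/3})$. An approximation must therefore be accurate on this scale in order to capture correlations.

\medskip

Grid discretizations of \eqref{eq:OT} have a size exponential in $M$, which has motivated entropic methods \cite{BCN} and sparse ones \cite{FV}. The Moment Constrained Optimal Transport (MCOT) relaxation of \cite{ACEL} keeps only $N$ moments of $\mu$, and has minimizers with at most $N+2$ atoms. Recent results on its duality and geometry are given in \cite{DNP}. Alfonsi, Coyaud and Ehrlacher \cite{ACE} solve it with $K$ weighted \emph{particles}, each of which is a configuration of $M$ electrons. The particles follow an overdamped Langevin process with noise level $\beta$ on the constraint manifold.

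The weights are either fixed or \emph{adaptive}. In the adaptive case, particle $k$ has a weight proportional to $f(a_k)$, for instance with $f(a)=a^2$, and $a_k$ also follows the dynamics. In \cite[Section 3.2.2]{ACE}, the limit of long times and many particles is associated with an entropic problem in the variables $(a,X)$. Its minimizer is expected to approximate a solution of MCOT as $\beta\to0$. The authors stress that this computation is formal. They also report that adaptive weights perform poorly in dimension three, and suggest that this is because some particles become heavy while the others become light.

\medskip

The first contribution of this article is a lower bound showing that the formal picture cannot be made rigorous at any useful accuracy. We take $f(a)=a^2$ and $M\ge3$, and we confine the electrons to a convex body on which the density of $\mu$ is bounded above and away from zero. Minimizing sequences of the entropic problem then converge, but the limit misses a fraction $\alpha_\beta\in[0,1)$ of the total weight. A minimizer exists exactly when $\alpha_\beta=0$. Let $I^N$ be the MCOT value and $I^N_\beta$ the regularized transport cost, with the missing weight included. We prove that
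\begin{equation}\label{eq:intro}
\kappa_0\,M^{4/3}\,(1-\alpha_\beta)\ \le\ I^N_\beta-I^N\ \le\ \frac{\beta^2}{4},
\end{equation}
with $\kappa_0>0$ independent of $M$, $\beta$, $N$ and the test functions. Hence \textbf{either the entropic problem has no minimizer, or its error is at least of order $M^{4/3}$}. This result is stated in Section~\ref{sec:reg}.

The second contribution, in Section~\ref{sec:part}, locates the missing weight in the particle system. For polynomial test functions, at equilibrium and as $K\to\infty$, it is carried by \textbf{at most $2N+2$ particles}. We make no uniqueness or nondegeneracy assumption on the optimal plans. Section~\ref{sec:ex} shows that the order $M^{4/3}$ in \eqref{eq:intro} is attained by the uniform law on a ball, one of the test cases of \cite{ACE}, and that the condition $M\ge3$ is necessary. The main proofs are postponed to Section~\ref{sec:proofs}.

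\medskip

Let us relate these results to earlier work. It is classical that entropy minimization under moment constraints can lose part of a constraint to a singular component \cite{Cs,BL,GG}. L\'eonard \cite{Le} interprets this component as the contribution of a vanishing proportion of the particles. Our Proposition~\ref{prop:dual} is an instance of that theory. Localization on finitely many variables is known for conditioned scalar variables \cite{AL,Ch,Nam}. For Langevin dynamics with weights, Wang, Mousavi-Hosseini and Chizat \cite{WMC} show that smoothness and a uniform log-Sobolev inequality are in general incompatible, and note that the regularized functional need not have a minimizer. Lower bounds for the usual entropic regularization of transport problems are proved in \cite{CPT,NP}, for smooth costs and a fixed number of marginal laws. Those of \cite{NP} rest on the signature method of Pass \cite{Pa}, which we use in Lemma~\ref{lem:three}. To our knowledge, the lower bound in \eqref{eq:intro} and the bound on the number of heavy particles are new.

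\medskip

Our results concern equilibrium measures. They give no estimate of the time needed to reach equilibrium, and they do not apply to the fixed-weight method.

\section{Mathematical properties of the adaptive-weight regularization}\label{sec:reg}

This section introduces the regularized problem, describes its generalized solution and states the lower bound.

\subsection{MCOT and regularized problems}

The following assumptions hold throughout. The set $B\subset\R^3$ is compact and convex with nonempty interior, and $\Omega=B^M$. We write $dx$ and $dX$ for the uniform probability measures on $B$ and $\Omega$, and $|A|$ for the $dX$-measure of $A\subset\Omega$. Integrals written without a measure are taken against $dX$. The marginal law satisfies
\[
d\mu=\rho\,dx,\qquad R^{-1}\le\rho\le R
\]
for some $R\ge1$. The test functions $\phi_1,\dots,\phi_N$ are continuous on $B$, and $1,\phi_1,\dots,\phi_N$ are linearly independent. We set $q=N+1$ and
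\[
\Phi(X)=\frac1M\sum_{i=1}^M\big(1,\phi_1(x_i),\dots,\phi_N(x_i)\big)\in\R^q,\qquad \bmu=\int\Phi\,d\mu^{\otimes M}.
\]
The MCOT problem is
\begin{equation}\tag{MCOT}
I^N=\inf_{\pi\in\Pi^N}\int c\,d\pi,\qquad \Pi^N=\Big\{\pi\in\cP(\Omega):\ \int\Phi\,d\pi=\bmu\Big\}.
\end{equation}
For $f(a)=a^2$ and $\beta>0$, the entropic problem of \cite[Section 3.2.2]{ACE}, posed on $\Omega$, reads
\begin{equation}\label{eq:E}\tag{E$_\beta$}
\inf_{\substack{\bar\pi\in\cP(\R\times\Omega)\\ \int a^2\Phi(X)\,d\bar\pi=\bmu}}\ \int a^2c(X)\,d\bar\pi+\frac{\beta^2}2\int\log\Big(\frac{d\bar\pi}{da\,dX}\Big)d\bar\pi .
\end{equation}
The transport plan associated with $\bar\pi$ is the $X$-marginal of $a^2\bar\pi$.

\begin{remark}
\begin{enumerate}[(i)]
\item Some confinement is needed. On $(\R^3)^M$, with polynomial test functions of degree at most $n<6M$, the infimum is $-\infty$. Indeed, give a small fixed proportion $\varepsilon$ to the law under which $X$ is uniform in a ball of radius $L\ge1$ and $a\sim\mathcal N(0,L^{-n})$ is independent of $X$. This contributes $O(\varepsilon)$ to the moments and to the cost. For the remaining part, take $X$ with density proportional to $\rho^{\otimes M}+\theta\cdot\Phi$ on $\Omega$ and an independent Gaussian $a$. A suitable $\theta=O(\varepsilon)$ and a variance $1+O(\varepsilon)$ restore the constraints. By convexity, the entropy integral is at most $C-\varepsilon(3M-n/2)\log L$.
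\item The other weight function tested in \cite{ACE} is $f(a)=e^{-a}$. For it, the infimum is $-\infty$ even on $\Omega$. Take $X\sim\mu^{\otimes M}$ and an independent $a$. Spread half of the law of $a$ uniformly on $[L,2L]$, and the other half on a unit interval chosen so that $\E e^{-a}=1$. Then let $L\to\infty$.
\end{enumerate}
\end{remark}

From now on we write $\tau=\beta^2/4$. We compare \eqref{eq:E} with a regularization by the R\'enyi entropy of order $1/3$ (see \cite{BS} for R\'enyi regularizations of two-marginal problems):
\begin{equation}\label{eq:R}\tag{R$_\beta$}
\inf_{\pi\in\Pi^N}\ \int c\,d\pi+\tau\mathcal R(\pi),\qquad \mathcal R(\pi)=-3\log\int\pi_{\rm ac}^{1/3}\ \ge0 .
\end{equation}
Here $\pi_{\rm ac}$ is the density of the absolutely continuous part of $\pi$. Finally, let
\[
H_\lambda=c-\lambda\cdot\Phi,\qquad \Lambda=\{\lambda\in\R^q:\ H_\lambda\ge0\text{ on }\Omega\}.
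\]

\begin{proposition}\label{prop:dual}
Let $M\ge2$ and $\beta>0$. There is $\lambda=\lambda_\beta\in\Lambda$ such that $H=H_\lambda$ satisfies $\int H^{-3/2}<\infty$ and the following statements hold, with
\[
Z=\int H^{-1/2},\qquad g_\beta=\frac\tau Z\,H^{-3/2},\qquad \alpha_\beta=1-\int g_\beta .
\]
\begin{enumerate}[(i)]
\item Problem \eqref{eq:R} has minimizers. They are the elements of $\Pi^N$ of the form $g_\beta\,dX+\omega$ with $\omega\ge0$ carried by $\{H=0\}$. They all have the transport cost
\[
I^N_\beta:=\lambda\cdot\bmu+\tau\in[I^N,I^N+\tau],
\]
which is a nondecreasing function of $\beta$.
\item Let $P_\beta$ be the law under which $X$ has distribution $\nu=Z^{-1}H^{-1/2}dX$ and, given $X$, $a\sim\mathcal N(0,\tau/H(X))$. Every minimizing sequence of \eqref{eq:E} converges to $P_\beta$ in total variation. Problem \eqref{eq:E} has a minimizer if and only if $\alpha_\beta=0$, and the associated plan is then $g_\beta\,dX$.
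\item We have $\int a^2\,dP_\beta=1-\alpha_\beta\ge\tau/\int H$.
\end{enumerate}
\end{proposition}

We call $\alpha_\beta$ the \emph{condensed mass}. It is the mass of the singular part $\omega$.

\subsection{Lower bound on the regularization error}

We can now state our first main result.

\begin{theorem}\label{thm:main}
There is $\kappa_0>0$, depending only on $B$ and $R$, such that for all $M\ge3$, all test functions as above and all $\beta>0$,
\[
I^N_\beta-I^N\ \ge\ \kappa_0\,M^{4/3}\,(1-\alpha_\beta).
\]
\end{theorem}

Here is the idea of the proof. We have no regularity estimate for the potential $\lambda\cdot\Phi$ that is uniform in the test functions. However, if two configurations trade some of their electrons, the sum of their potential energies does not change. Since $H_\lambda\ge0$, such a trade cannot save much Coulomb energy when $H_\lambda$ is small at both configurations.

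We use this fact on two scales. Trades among three electrons give $|\{H_\lambda\le\varepsilon\}|\le C\varepsilon^{1.53}$. What matters is that the exponent exceeds $3/2$, and this comes from the sign of a determinant. Trades involving a positive proportion of the electrons show that $H_\lambda$ is at least of order $M^{4/3}$ outside a set whose volume is smaller than any power of $1/M$. By the first estimate, $g_\beta$ cannot concentrate on such a set.

Theorem~\ref{thm:main} and Proposition~\ref{prop:dual} immediately give the following.

\begin{corollary}\label{cor:main}
Let $M\ge3$. If \eqref{eq:E} has a minimizer, the cost of the associated plan is at least $I^N+\kappa_0M^{4/3}$. Moreover,
\begin{equation}\label{eq:alpha}
1-\alpha_\beta\le\frac{\beta^2}{4\kappa_0M^{4/3}},
\end{equation}
so that \eqref{eq:E} has no minimizer when $\beta^2<4\kappa_0M^{4/3}$.
\end{corollary}

\section{Equilibrium of the adaptive-weight particle system}\label{sec:part}

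This section shows how the condensed mass appears in the system of $K$ particles.

\subsection{Definition}

Particle $k$ has position $X^k\in\Omega$ and weight $w_k=a_k^2/K$. The constraint set is
\[
\mathcal M^K=\big\{(a_k,X^k)_{k\le K}\in(\R\times\Omega)^K:\ S_K=K\bmu\big\},\qquad S_K=\sum_{k=1}^Ka_k^2\,\Phi(X^k).
\]
In particular, $\sum_kw_k=1$. Let $\sigma$ be the Hausdorff measure of dimension $K(3M+1)-q$ on $\mathcal M^K$, and let $G=\nabla S_K^T\nabla S_K\in\R^{q\times q}$. We consider the probability measures
\[
d\eta^K\propto\prod_{k=1}^Ke^{-2a_k^2c(X^k)/\beta^2}\,d\sigma,\qquad d\tilde\eta^K\propto(\det G)^{-1/2}\,d\eta^K .
\]
The first is the equilibrium law written in \cite[Section 3.1.2]{ACE}, for adaptive weights and with positions restricted to $\Omega$. The second includes the co-area factor that appears in \cite[Section 3.1.1]{ACE}. Our proof shows that both are well defined for polynomial test functions, $M\ge3$ and large $K$.

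\subsection{Large number of particles limit}

\begin{theorem}\label{thm:part}
Fix $M\ge3$, $\beta>0$ and polynomial test functions. Let $\varepsilon=\frac1{200(N+2)}$. Call particle $k$ \emph{heavy} if $w_k>K^{-\varepsilon}$, and \emph{light} otherwise. Under $\eta^K$, the following statements hold as $K\to\infty$.
\begin{enumerate}[(i)]
\item With probability tending to one, there are at most $2N+2$ heavy particles.
\item The measure $\sum_{k\ \rm light}w_k\delta_{X^k}$ converges weakly to $g_\beta\,dX$ in probability. In particular, the total weight of the heavy particles converges to $\alpha_\beta$.
\item The cost $\sum_kw_kc(X^k)$ converges to $I^N_\beta$ in probability.
\end{enumerate}
The same holds under $\tilde\eta^K$, with $N+1$ in place of $2N+2$.
\end{theorem}

The proof of (i) applies Carath\'eodory's reduction to the Gibbs measure. A heavy particle must stay in a set of very small volume. Among $N+2$ heavy particles, the weight of one can be passed to the others without changing the moments or increasing the cost. The particle released in this way is free to move. The resulting gain of volume makes the initial configuration unlikely.

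\begin{remark}
\begin{enumerate}[(i)]
\item By \eqref{eq:alpha}, the $2N+2$ largest weights add up to at least $1-\beta^2/(4\kappa_0M^{4/3})-o(1)$. If $\beta^2\le\kappa_0M^{4/3}$, the effective sample size $1/\sum_kw_k^2$ is therefore at most $4N+4$ with probability tending to one.
\item The cost computed by the method is nevertheless accurate. By (iii), its limit differs from $I^N$ by at most $\beta^2/4$, whatever the values of $M\ge3$ and $N$. Theorem~\ref{thm:main} says that an error small compared with $M^{4/3}$ can only be reached through condensation.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:ex}

We give two examples which show that Theorem~\ref{thm:main} is sharp. In both, $B$ is the unit ball and $\mu$ is uniform. This is the marginal law $\mu_4$ of \cite[Section 5.2]{ACE}.

\subsection{Optimality of the order $M^{4/3}$}

\begin{proposition}
Let $M\ge3$, and assume that $|x|^2$ lies in the span of $1,\phi_1,\dots,\phi_N$. Then, for all $\beta>0$,
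\[
1-\alpha_\beta\ge\frac{\beta^2}{\beta^2+4M^{4/3}},\qquad I^N_\beta-I^N\le M^{4/3}.
\]
Hence, up to universal constants, $1-\alpha_\beta$ is of order $\min(1,\beta^2M^{-4/3})$ and $I^N_\beta-I^N$ is of order $\min(\beta^2,M^{4/3})$.
\end{proposition}

\begin{proof}
The Coulomb potential of $\mu$ in $B$ is $U(x)=(3-|x|^2)/2$, and $\int U\,d\mu=6/5$. The jellium bound of Lieb and Narnhofer \cite{LN} states that
\[
c(X)-M\sum_{i=1}^MU(x_i)+\frac35M^2\ge-\frac9{10}M^{4/3}.
\]
Integrating against $\pi\in\Pi^N$ gives $I^N\ge\frac35M^2-M^{4/3}\ge\int c-M^{4/3}$. Thus
\[
\int H=\int c-I^N_\beta+\tau\le M^{4/3}+\tau,
\]
and Proposition~\ref{prop:dual}(iii) gives the first inequality. Since $dX\in\Pi^N$, $\mathcal R(dX)=0$ and $\mathcal R\ge0$, we have $I^N_\beta\le\int c$, which gives the second. The last assertion follows from \eqref{eq:intro}.
\end{proof}

\subsection{The case of two electrons}

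\begin{proposition}
Let $M=2$, $N=1$ and $\phi_1(x)=|x|$. Then $\alpha_\beta=0$ whenever $\beta^2<1/6$. Since $I^N_\beta\to I^N$ as $\beta\to0$, Theorem~\ref{thm:main} fails for $M=2$.
\end{proposition}

\begin{proof}
We have $H(x,y)=|x-y|^{-1}-\ell(s)$, where $s=|x|+|y|$ and $\ell$ is affine. Taking $x$ and $y$ in opposite directions shows that $\ell(s)\le1/s$ on $(0,2]$. If $\alpha_\beta>0$, then $H$ has a zero, so $\ell(s_0)=1/s_0$ for some $s_0\in(0,2]$.

Suppose that $s_0<2$, and let $\max(0,s_0-1)<|x|<\min(1,s_0)$. The nonnegative function $H(x,\cdot)$ vanishes at the interior point $y_*=-(s_0-|x|)x/|x|$ and is smooth near it. It is therefore $O(|y-y_*|^2)$, and $\int H(x,y)^{-3/2}dy=\infty$. This contradicts Proposition~\ref{prop:dual}.

Hence $s_0=2$. The slope of $\ell$ is then at least $-1/4$, so $\ell(3/2)\le5/8$. On the other hand, $s$ has mean $3/2$ under every $\pi\in\Pi^N$, and Jensen's inequality gives $I^N\ge2/3$. Thus $\ell(3/2)=\lambda\cdot\bmu\ge2/3-\tau$. It follows that $\tau\ge1/24$, that is, $\beta^2\ge1/6$.
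\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

\subsection{Tchakaloff's theorem and two inequalities}

We use the following classical results.

\begin{itemize}
\item \emph{Tchakaloff's theorem} \cite{BT}. Let $\omega$ be a finite positive measure on a Borel set $A\subset\R^p$, and let $F:A\to\R^n$ be integrable. Then $\int F\,d\omega=\sum_{i=1}^ky_iF(z_i)$ for some $k\le n$, $y_i>0$ and $z_i\in A$.
\item \emph{Remez inequality} \cite{BG}. If $F$ is a nonzero polynomial of degree at most $n$, with $n\ge1$, then $|\{|F|\le t\max_\Omega|F|\}|\le12M\,t^{1/n}$ for all $t>0$.
\item \emph{Bonami's inequality} \cite{BLM}. For independent uniform signs $\epsilon_i$ and $p\ge2$, we have $\E|\sum_{i<j}b_{ij}\epsilon_i\epsilon_j|^p\le(p-1)^p(\sum_{i<j}b_{ij}^2)^{p/2}$.
\end{itemize}
We also use the Hoeffding, Bernstein and bounded differences inequalities in their standard forms \cite{BLM}.

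\subsection{Proof of Proposition~\ref{prop:dual}}

\paragraph{The multiplier.}
On the closed convex set $\Lambda$, consider
\[
\mathcal D(\lambda)=\lambda\cdot\bmu-2\tau\log\int H_\lambda^{-1/2}.
\]
This function is finite at $0$, and upper semicontinuous by Fatou's lemma. By Jensen's inequality,
\[
\mathcal D(\lambda)\le\int c\,d\mu^{\otimes M}-R^{-M}\int H_\lambda+\tau\log\int H_\lambda .
\]
The components of $\Phi$ are linearly independent, so $\int H_\lambda=\|H_\lambda\|_{L^1}\to\infty$ as $|\lambda|\to\infty$ in $\Lambda$. Hence $\mathcal D$ has a maximizer $\lambda$. We write $H=H_\lambda$ and $g=g_\beta$.

Compare $H$ with $H+t$ and let $t\downarrow0$. Monotone convergence of the difference quotients gives $\tau\int H^{-3/2}\le Z<\infty$. Next, for $\lambda'\in\Lambda$ and $0\le t\le1/2$ we have $(1-t)H+tH_{\lambda'}\ge H/2$. We may thus differentiate at $t=0$ under the integral, and obtain
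\begin{equation}\label{eq:foc}
(\lambda'-\lambda)\cdot b\le0\quad\text{for all }\lambda'\in\Lambda,\qquad b:=\bmu-\int\Phi g .
\end{equation}

The set $\{H=0\}$ is compact and the first component of $\Phi$ is $1$. Hence the convex cone generated by $\Phi(\{H=0\})$ and $0$ is closed. Suppose that $b$ is not in this cone. Then there is $\theta$ with $\theta\cdot b>0$ and $\theta\cdot\Phi\le0$ on $\{H=0\}$. After slightly decreasing the first component of $\theta$, both inequalities are strict. The lower semicontinuous function $H$ is then bounded away from zero on the compact set $\{\theta\cdot\Phi\ge0\}$. Thus $\lambda+t\theta\in\Lambda$ for small $t>0$, contradicting \eqref{eq:foc}.

Therefore $b=\int\Phi\,d\omega$ for a finitely supported $\omega\ge0$ on $\{H=0\}$, and $g\,dX+\omega\in\Pi^N$. Note that $Hg\,dX=\tau\,d\nu$.

\paragraph{Proof of (i).}
Let $\pi\in\Pi^N$ and $y=\int H\pi_{\rm ac}$. H\"older's inequality gives $\int\pi_{\rm ac}^{1/3}\le y^{1/3}Z^{2/3}$. If the objective of \eqref{eq:R} is finite at $\pi$, it follows that
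\begin{align*}
\int c\,d\pi+\tau\mathcal R(\pi)&\ge\lambda\cdot\bmu+y-\tau\log y-2\tau\log Z\\
&\ge\lambda\cdot\bmu+\tau-\tau\log\tau-2\tau\log Z .
\end{align*}
Equality holds throughout exactly when $\pi_{\rm ac}=g$ and the singular part is carried by $\{H=0\}$. The cost is then $\lambda\cdot\bmu+\tau$, and $\lambda\cdot\bmu\le I^N$ because $H\ge0$.

Let $\pi$ and $\pi'$ be minimizers for $\tau<\tau'$. Adding their optimality inequalities gives $\mathcal R(\pi')\le\mathcal R(\pi)$. The optimality of $\pi$ then gives $\int c\,d\pi\le\int c\,d\pi'$.

\paragraph{Proof of (ii).}
The density of $P_\beta$ is proportional to $e^{-a^2H/(2\tau)}$. On the admissible set, the objective of \eqref{eq:E} is thus a constant plus $2\tau\,\mathrm{KL}(\bar\pi|P_\beta)$. We show that this relative entropy has infimum zero.

Fix $\delta\in(0,1)$. Spreading the atoms of $\omega$ over small neighborhoods gives a function $h\ge0$ with $\int Hh\le\delta$, for which $r=b-\int\Phi h$ is as small as we wish. Choose $\theta$ such that $\int(\theta\cdot\Phi)\Phi=(1-\delta)r/\delta$. If $r$ is small enough, then $|\theta\cdot\Phi|\le R^{-M}$, and
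\[
F=(1-\delta)(g+h)+\delta(\rho^{\otimes M}+\theta\cdot\Phi)
\]
is the density of an element of $\Pi^N$. The ratio $\zeta=F/g$ satisfies $\zeta\ge1-\delta$ and $\int\zeta\,d\nu=\tau^{-1}\int HF\le1+O(\delta)$. Let $\bar\pi$ be the law under which $X\sim\nu$ and, given $X$, $a\sim\mathcal N(0,\zeta\tau/H)$. It is admissible, and
\[
\mathrm{KL}(\bar\pi|P_\beta)=\frac12\int(\zeta-1-\log\zeta)\,d\nu=O(\delta).
\]
By Pinsker's inequality, minimizing sequences converge to $P_\beta$. The $X$-marginal of $a^2P_\beta$ is $g\,dX$, so $P_\beta$ is admissible exactly when $\omega=0$.

\paragraph{Proof of (iii).}
The equality has just been seen. Jensen's inequality gives $Z\le(\int H^{-3/2})^{1/3}$, and then $\int g\ge\tau(\int H^{-3/2})^{2/3}\ge\tau/\int H$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We call \emph{gap function} any nonnegative function on $\Omega$ of the form $H(X)=c(X)-\sum_iu(x_i)$, with $u$ continuous on $B$. Every $H_\lambda$ with $\lambda\in\Lambda$ is a gap function. For two configurations $X$ and $X'$, we set
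\[
\Delta_{ij}=\frac1{|x_i-x_j|}+\frac1{|x_i'-x_j'|}-\frac1{|x_i'-x_j|}-\frac1{|x_i-x_j'|}.
\]

\begin{lemma}\label{lem:three}
Let $M\ge3$. There is $C$, depending only on $B$, such that every gap function satisfies $|\{H\le\varepsilon\}|\le C\varepsilon^{1.53}$ for all $\varepsilon>0$, and $\int H^{-s}\le C$ for $0\le s\le1.52$.
\end{lemma}

\begin{proof}
The second bound follows from the first, for which we may assume $\varepsilon\le1$. Fix $x_4,\dots,x_M$, and let $A\subset B^3$ be the corresponding section of $\{H\le\varepsilon\}$. It suffices to bound the volume of $A$.

Take $X,X'\in A$ and put $\xi=X'-X$. Exchanging $x_i$ and $x_i'$ gives two configurations at which $H\ge0$. The terms involving $u$ or the fixed electrons cancel, so
\begin{equation}\label{eq:swap}
\sum_{j\le3,\ j\ne i}\Delta_{ij}\le2\varepsilon,\qquad i=1,2,3 .
\end{equation}
Let $D(z)=-\nabla^2|z|^{-1}=|z|^{-3}(\Id-3\hat z\hat z^T)$, where $\hat z=z/|z|$. If the segments $[x_i,x_i']$ and $[x_j,x_j']$ are disjoint, then
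\[
\Delta_{ij}=\int_0^1\!\!\int_0^1\xi_i^TD(x_i+t\xi_i-x_j-t'\xi_j)\,\xi_j\,dt\,dt' .
\]
We will use the following consequence of Fubini's theorem. If a Borel subset of a ball of radius $r$ in $\R^n$ meets every translate of some $k$-dimensional subspace in a set of diameter at most $\ell$, then its volume is at most $Cr^{n-k}\ell^k$. Let $\delta\in(0,1]$.

\emph{Step 1: two electrons are at distance at most $\delta$.} Fix $x_3$ as well, so that $\Delta_{13}=0$. For $s\le\delta$, cover $\{s\le|x_1-x_2|\le2s\}\subset B^2$ by $Cs^{-3}$ balls of radius $\kappa s$ centered in this set. Consider one ball, with center $(z_1,z_2)$, and put $z=z_1-z_2$ and $O=\Id-2\hat z\hat z^T$. We have $D(z)O=|z|^{-3}(\Id+\hat z\hat z^T)$. If $\kappa$ is small enough, any two points of the ball with $\xi_2=O\xi_1$ therefore satisfy $\Delta_{12}\ge|\xi_1|^2/(16s^3)$. If both belong to $A$, then \eqref{eq:swap} gives $|\xi|^2\le C\varepsilon s^3$.

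Each ball thus contributes at most $Cs^3(\varepsilon s^3)^{3/2}$. We sum over the balls, over $s=\delta2^{-k}$ and over the three pairs of electrons. This part of $A$ has volume at most $C\varepsilon^{3/2}\delta^{9/2}$.

\emph{Step 2: the three distances are at least $\delta$.} Cover this region by $Cr^{-9}$ balls of radius $r=\kappa'\delta^{13}$ centered in it, with $\kappa'$ small. Consider one ball, with center $(z_1,z_2,z_3)$, and put $D_{ij}=D(z_i-z_j)$. We have $\|D_{ij}\|\le2\delta^{-3}$ and $\|D_{ij}^{-1}\|\le C$. Summing \eqref{eq:swap} over $i$ shows that any two points of $A$ in the ball satisfy
\begin{equation}\label{eq:Q}
\mathcal Q(\xi):=\sum_{i<j\le3}\xi_i^TD_{ij}\xi_j\le3\varepsilon+Cr\delta^{-4}|\xi|^2 .
\end{equation}
With $L=D_{23}D_{12}^{-1}D_{13}$, we can write
\[
\mathcal Q(\xi)=(\xi_1+D_{12}^{-1}D_{23}\xi_3)^TD_{12}(\xi_2+D_{12}^{-1}D_{13}\xi_3)-\xi_3^TL\xi_3 .
\]
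The eigenvalues of $D(z)$ are $|z|^{-3}(1,1,-2)$, so $\det L<0$. Hence $L$ has a real unit eigenvector $e$ with a negative eigenvalue $-\ell$, and $\ell\ge\|L^{-1}\|^{-1}\ge\kappa\delta^3$. Consider the four-dimensional subspace
\[
\xi_1=p-tD_{12}^{-1}D_{23}e,\qquad \xi_2=D_{12}^{-1}p-tD_{12}^{-1}D_{13}e,\qquad \xi_3=te,
\]
where $(p,t)\in\R^3\times\R$. On it, $\mathcal Q(\xi)=|p|^2+\ell t^2$ and $|\xi|\le C\delta^{-3}|(p,t)|$, so that $\mathcal Q(\xi)\ge\kappa\delta^9|\xi|^2$. If $\kappa'$ is small enough, \eqref{eq:Q} forces $|\xi|^2\le C\varepsilon\delta^{-9}$ on this subspace. This part of $A$ therefore has volume at most
\[
Cr^{-9}\,r^5\,(\varepsilon\delta^{-9})^2\le C\varepsilon^2\delta^{-70}.
\]
The choice $\delta=\varepsilon^{1/150}$ makes both contributions at most $C\varepsilon^{1.53}$.
\end{proof}

\begin{lemma}\label{lem:many}
There are constants $\kappa_1>0$ and $(C_k)_{k\ge1}$, depending only on $B$, such that every gap function satisfies $|\{H\le\kappa_1M^{4/3}\}|\le C_kM^{-k}$ for all $k\ge1$.
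\end{lemma}

\begin{proof}
We may assume that $M$ is large. Let $z_1,\dots,z_{2M}$ be independent and uniform in $B$. Put $X=(z_1,\dots,z_M)$, $X'=(z_{M+1},\dots,z_{2M})$ and $e_{ml}=|z_m-z_l|^{-1}$. A vector $s\in\{\pm1\}^{2M}$ with zero sum splits the points into two configurations. The sum of their costs is
\[
\frac12\sum_{m<l}e_{ml}+\frac12W(s),\qquad W(s)=\sum_{m<l}s_ms_le_{ml}.
\]
Let $s^0$ correspond to $(X,X')$. The total potential energy does not depend on $s$, and $H\ge0$. Therefore
\begin{equation}\label{eq:split}
H(X)+H(X')\ge\tfrac12\big(W(s^0)-\min_sW(s)\big).
\end{equation}

\emph{Step 1: isolated points.} Let $\ell=\delta M^{-1/3}$, and call a point \emph{isolated} if it is at distance at least $\ell$ from all the others. We fix $\delta=\delta(B)$ so small that the expected number of non-isolated points is at most $M/4$. A ball of radius $\ell$ contains at most $27$ points that are $\ell$-separated, so moving one point changes this number by at most $55$. By the bounded differences inequality, the set
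\[
J=\{i\le M:\ z_i\text{ and }z_{M+i}\text{ are isolated}\}
\]
has at least $M/2$ elements, except with probability $e^{-\kappa M}$. Put $\hat J=J\cup(M+J)$.

\emph{Step 2: a better splitting.} Suppose that $\#J\ge M/2$. Match the points indexed by $\hat J$ by repeatedly removing a closest pair. As long as $M/2$ points remain, this pair is at distance at most $CM^{-1/3}$. Hence the sum of $e_{ml}$ over the matched pairs is at least $\kappa_2M^{4/3}$, with $\kappa_2=\kappa_2(B)>0$.

Give opposite signs to the two points of each pair, uniformly and independently, and keep $s^0$ outside $\hat J$. Every term of $W$ that involves $\hat J$ then has mean zero, except those of the matched pairs, which equal $-e_{ml}$. Bounding the minimum by the mean, we obtain
\[
W(s^0)-\min_sW(s)\ge\kappa_2M^{4/3}-T_1+T_2,
\]
where
\[
T_1=\sum_{i\in J}e_{i,M+i},\qquad T_2=\sum_{i<j,\ \{i,j\}\cap J\ne\emptyset}\Delta_{ij}.
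\]

\emph{Step 3: the remainders.} We have $T_1\le\sum_{i\le M}\min(e_{i,M+i},1/\ell)$. These terms are independent and have bounded means. By Hoeffding's inequality, $T_1\le CM$ except with probability $e^{-\kappa M^{1/3}}$.

Exchanging $z_i$ and $z_{M+i}$ preserves the law of the points and the set $J$, and changes the sign of $\Delta_{ij}$ for every $j\ne i$. Thus $T_2$ has the same law as $\sum\epsilon_i\epsilon_j\Delta_{ij}$, where the signs are independent of the points and the sum runs over the same pairs. The balls of radius $\ell/2$ around isolated points are disjoint. Comparison with an integral gives, for every $l$,
\[
\sum_{m\in\hat J\setminus\{l\}}e_{ml}^2\le C\ell^{-3}\int_{|z|\le C}|z|^{-2}dz\le CM .
\]
Hence the sum of $\Delta_{ij}^2$ over these pairs is at most $CM^2$. By Bonami's inequality, $|T_2|\le M^{7/6}$ except with probability $C(p)M^{-p/6}$, for every $p\ge2$.

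By \eqref{eq:split}, we conclude that $H(X)+H(X')\ge\kappa_2M^{4/3}/4$ except with probability $C_k^2M^{-2k}$. Since $X$ and $X'$ are independent, the lemma follows with $\kappa_1=\kappa_2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants now depend on $B$ and $R$. We apply Lemma~\ref{lem:many} with $k=304$ for large $M$, and Lemma~\ref{lem:three} for the remaining values of $M$. For every $\theta>0$, this gives $t=t(B,\theta)>0$ such that
\begin{equation}\label{eq:vol}
|\{H_{\lambda'}\le tM^{4/3}\}|\le\theta M^{-303}\qquad\text{for all }M\ge3\text{ and }\lambda'\in\Lambda .
\end{equation}

Assume first that $\tau\le M^2$, and let $H=H_{\lambda_\beta}$. Write $\rho=r+(1-r)\rho'$ with $r=1/(2R)$, so that $0\le\rho'\le2R$. The measure $\pi'$ with density $r+(1-r)(\rho')^{\otimes M}$ belongs to $\Pi^N$ and has cost at most $CM^2$. Hence
\begin{equation}\label{eq:meanH}
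r\int H\le\int H\,d\pi'=\int c\,d\pi'-I^N_\beta+\tau\le CM^2 .
\end{equation}
By Jensen's inequality, $\int H^{-3/2}\ge\kappa M^{-3}$. Lemma~\ref{lem:three} then shows that the probability density
\[
\hat g=\frac{g_\beta}{1-\alpha_\beta}=\frac{H^{-3/2}}{\int H^{-3/2}}
\]
satisfies $\|\hat g\|_{L^{1.01}}\le CM^3$. By H\"older's inequality, $\hat g$ gives mass at most $C\theta^{1/101}$ to the set in \eqref{eq:vol}. We choose $\theta$ so that this is at most $1/2$. If $\pi$ minimizes \eqref{eq:R}, then for every $\lambda'\in\Lambda$,
\[
I^N_\beta-\lambda'\cdot\bmu=\int H_{\lambda'}\,d\pi\ge(1-\alpha_\beta)\int H_{\lambda'}\,\hat g\ge\frac t2M^{4/3}(1-\alpha_\beta).
\]
Take $\lambda'=\lambda_{\beta'}$ and let $\beta'\to0$. By Proposition~\ref{prop:dual}(i), $\lambda'\cdot\bmu\to I^N$, which proves the claim in this case.

At $\tau=M^2$, Proposition~\ref{prop:dual}(iii) and \eqref{eq:meanH} give $1-\alpha_\beta\ge\kappa$, hence $I^N_\beta-I^N\ge\kappa M^{4/3}$. Since $I^N_\beta$ is nondecreasing, this bound persists for $\tau>M^2$.
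\end{proof}

\subsection{Proof of Theorem~\ref{thm:part}}

In this subsection $K$ is large, and constants may depend on everything except $K$. We write $H=H_{\lambda_\beta}$ and $y_k=a_k^2$. Under $P_\beta$, the pair $(y,X)$ has a density
\[
p(y,X)\propto y^{-1/2}e^{-yH(X)/(2\tau)}\mathbf 1_{y>0}.
\]
Moreover, $yH(X)=\tau\gamma^2$ and $y\Phi(X)=\gamma^2v(X)$, where $v=\tau\Phi/H$ and $\gamma$ is a standard Gaussian variable independent of $X\sim\nu$. Note that $v\,d\nu=\Phi g_\beta\,dX$.

\subsubsection*{Reduction to independent particles}

Since $\Phi$ is polynomial, for almost all positions any $q$ of the vectors $\Phi(X^k)$ form a basis of $\R^q$. For $n\ge q$ and $s\in\R^q$, we define the measure
\[
Q_n^s=\prod_{k=1}^np(y_k,X^k)\ \delta(S_n-s)\prod_{k=1}^ndy_k\,dX^k,\qquad S_n=\sum_{k=1}^ny_k\Phi(X^k).
\]
The factor $\delta$ means that we solve the linear equation $S_n=s$ for $q$ of the $y_k$ and divide by the absolute value of the corresponding determinant. The result does not depend on which ones are eliminated. The total mass $p_n(s)$ of $Q^s_n$ is a density of $S_n$ for independent particles with law $p$. We put $Q=Q_K^{K\bmu}$.

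Consider the points of $\mathcal M^K$ at which the vectors $a_kΦ(X^k)$ do not span $\R^q$. At such a point, all the particles lie on a hypersurface $\{a\,\theta\cdot\Phi(X)=0\}$ with $|\theta|=1$. These points form a semialgebraic set of dimension at most $q-1+3MK$, which is $\sigma$-negligible for $K\ge2q$. Near any other point we can eliminate $q$ of the $a_k$, and $(\det G)^{-1/2}\sigma$ is Lebesgue measure in the remaining variables divided by the corresponding Jacobian.

On $\mathcal M^K$ we also have
\begin{equation}\label{eq:tilt}
\sum_ky_kc(X^k)=K\lambda_\beta\cdot\bmu+\sum_ky_kH(X^k).
\end{equation}
Consequently, in the variables $(y_k,X^k)$, the laws $\tilde\eta^K$ and $\eta^K$ are the normalizations of
\[
m_\vartheta=(\det G)^{\vartheta/2}\,Q
\]
for $\vartheta=0$ and $\vartheta=1$ respectively. Here
\[
G=\sum_kG_k,\qquad G_k=4y_k\,(\Phi\Phi^T)(X^k)+y_k^2\,(\nabla\Phi^T\nabla\Phi)(X^k).
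\]
Since $\sum_ky_k=K$, we have $G\le CK^2\,\Id$.

\begin{lemma}\label{lem:upper}
There is $n_0$ such that the functions $p_n$, $n\ge n_0$, are continuous and uniformly bounded. If an event $\mathcal E$ depends on at most $K-n_0$ particles, then $Q(\mathcal E)\le C\,P_\beta^{\otimes K}(\mathcal E)$.
\end{lemma}

\begin{proof}
The modulus of the characteristic function of $\gamma^2v(X)$ is at most
\[
\chi(t)=\int\big(1+4(t\cdot v)^2\big)^{-1/4}d\nu .
\]
Outside the sets $\{H>|t|^{1/4}\}$ and $\{|t\cdot\Phi|<|t|^{1/2}\}$, we have $|t\cdot v|\ge\tau|t|^{1/4}$. By the Markov and Remez inequalities, the volumes of these two sets decay like a power of $|t|$. So do their $\nu$-measures, because the density of $\nu$ is in $L^2$. Thus $\chi^{n_1}$ is integrable for some $n_1\ge q$, and $p_{n_1}\in L^\infty$.

For $n\ge n_0:=n_1+q$, Tonelli's theorem gives $p_n=p_{n_1}*p_{n-n_1}$ at every point. This proves the first assertion. If $\mathcal E$ depends on the first $j\le K-n_0$ particles, then $Q(\mathcal E)=\E[\mathbf 1_{\mathcal E}\,p_{K-j}(K\bmu-S_j)]$, which proves the second.
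\end{proof}

We next need a lower bound on the total mass of $Q$. The vector $v$ may have infinite variance, and we have no asymptotics for its tail. We therefore truncate it by the iterated removal of outliers of Dunagan and Vempala \cite{DV}.

\begin{lemma}\label{lem:lower}
We have $p_K(K\bmu)\ge\exp(-C\log^3K)$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $L=\log^2K$ and $E_0=\{|v|\le K\}$. Since $v\in L^1(\nu)$, we have $\nu(E_0^c)\le C/K$. Define
\[
\Sigma_j=\int_{E_j}vv^Td\nu,\qquad E_{j+1}=\{X\in E_j:\ v^T\Sigma_j^{-1}v\le K/L\}.
\]
Markov's inequality gives $\nu(E_j\setminus E_{j+1})\le qL/K$. By compactness, $\int\min((\theta\cdot v)^2,1)\,d\nu$ is bounded away from zero for $|\theta|=1$. It follows by induction that $\kappa\,\Id\le\Sigma_j\le K^2\,\Id$ for all $j\le L$.

Hence some $j\le C\log K$ satisfies $\det\Sigma_{j+1}\ge\frac12\det\Sigma_j$. As $\Sigma_{j+1}\le\Sigma_j$, this implies $\Sigma_{j+1}\ge\frac12\Sigma_j$. With $E=E_{j+1}$ and $\Sigma=\Sigma_{j+1}$, we obtain
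\[
\nu(E^c)\le\frac{C\log^3K}K,\qquad v^T\Sigma^{-1}v\le\frac{2K}L\quad\text{on }E .
\]

\emph{Step 2: a local limit theorem.} Let $n=\lfloor K\nu(E)\rfloor-q-1$, and consider $n$ independent particles conditioned on $X\in E$. In this step, expectations refer to this conditioned law. Let $\bar v$ and $\Gamma$ be the mean and the covariance matrix of $\gamma^2v$. Since $\E\gamma^4=3$, we have $2\,\E vv^T\le\Gamma\le3\,\E vv^T$. Thus $\tilde v=\Gamma^{-1/2}v$ satisfies
\[
|\tilde v|^2\le K/L,\qquad \tfrac13\Id\le\E\,\tilde v\tilde v^T\le\tfrac12\Id .
\]
In particular $\E|\gamma^2\tilde v|^3=o(\sqrt n)$. By Lyapunov's theorem, the characteristic function $\psi_K$ of $(n\Gamma)^{-1/2}(S_n-n\bar v)$ converges pointwise to $e^{-|t|^2/2}$. Moreover $|\psi_K|\le\chi_K^n$, where
\[
\chi_K(t)=\E\big(1+4(t\cdot\tilde v)^2/n\big)^{-1/4}\le2\chi\big((n\Gamma)^{-1/2}t\big).
\]
For $|t|^2\le L$ we have $(t\cdot\tilde v)^2/n\le2$, so that $\chi_K(t)\le1-\kappa|t|^2/n$ and $|\psi_K(t)|\le e^{-\kappa|t|^2}$. Since $\chi_K$ is nonincreasing along rays,
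\[
\int_{|t|^2>L}|\psi_K|\,dt\le(1-\kappa L/n)^{n-n_1}\int_{\R^q}\chi_K^{n_1}dt\le e^{-\kappa L/2}K^C\longrightarrow0 .
\]
Hence $\psi_K$ converges in $L^1$, and the normalized densities converge uniformly to the Gaussian density. Recall that $\kappa\,\Id\le\Gamma\le CK^2\,\Id$. The continuous density of the conditioned sum is therefore at least $K^{-C}$ on $\{|s-n\bar v|\le K^{1/4}\}$. Removing the conditioning, and using the continuity of $p_n$, we get
\begin{equation}\label{eq:llt}
p_n(s)\ge\nu(E)^nK^{-C}\ge e^{-C\log^3K}\qquad\text{if }|s-n\bar v|\le K^{1/4}.
\end{equation}

\emph{Step 3: the remaining particles.} There remain $r=K-n$ particles, with $q+1\le r\le C\log^3K$. Let $\omega$ be as in Proposition~\ref{prop:dual}(i), and put $\omega'=K(\omega+\mathbf 1_{E^c}g_\beta\,dX)$. This measure has mass at most $K$, and
\[
K\bmu-n\bar v=\int\Phi\,d\omega'+O(1),\qquad \int H\,d\omega'=K\tau\nu(E^c)\le C\log^3K .
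\]
Tchakaloff's theorem, applied to $(\Phi,H)$, replaces $\omega'$ by at most $q+1$ atoms $X_i^*$ with masses $y_i^*\le K$. We discard the atoms with $y_i^*<1$, which changes the moments by $O(1)$. The others satisfy $c(X_i^*)\le C\log^3K$, so their electrons are at mutual distances at least $\kappa/\log^3K$. Hence $H\le H(X_i^*)+1/K$ within distance $K^{-2}$ of $X_i^*$.

Assign one of the $r$ particles to each remaining atom, and require that $y\in[y_i^*,y_i^*+1]$ and $|X-X_i^*|\le K^{-2}$. Then $yH(X)\le C\log^3K$ for these particles. For the rest of the $r$ particles, require $y\le1$. Under the independent law, this event has probability at least $e^{-C\log^3K}$. On it, $K\bmu-S_r=n\bar v+O(\log^3K)$. We conclude from \eqref{eq:llt} and the identity $p_K(K\bmu)=\E\,p_n(K\bmu-S_r)$.
\end{proof}

\subsubsection*{Proof of (ii) and (iii)}

Fix closed balls $U_1,\dots,U_q\subset\Omega$ on which $c$ is bounded, and such that $|\det(\Phi(X_1),\dots,\Phi(X_q))|\ge\kappa$ whenever $X_i\in U_i$ for all $i$. Put $A=\{H\le K^{2\varepsilon-1}\}$, and consider the following events.
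\begin{enumerate}[(a)]
\item For every $k$, $y_kH(X^k)\le K^\varepsilon$. In particular, all heavy particles lie in $A$.
\item At most $K^\varepsilon$ particles lie in $A$.
\item For every $i\le q$, there is an index $k_i\le K^\varepsilon$ with $X^{k_i}\in U_i$ and $y_{k_i}\in[1,2]$. We call these $q$ particles \emph{reference particles}.
\end{enumerate}
Call an event \emph{negligible} if its $Q$-measure is at most $\exp(-K^\delta)$ for some $\delta>0$ and all large $K$. By Lemma~\ref{lem:upper}, the complements of (a), (b) and (c) are negligible. For (a), we treat each particle separately and use $yH=\tau\gamma^2$. For (c), the probability of failure under the independent law is at most $Ce^{-\kappa K^\varepsilon}$. For (b), Lemma~\ref{lem:three} gives
\[
\nu(A)\le K^{1.02(2\varepsilon-1)}Z^{-1}\int H^{-1.52}\le C/K,
\]
and we apply the binomial tail bound to each half of the particles.

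On (c) we have $G\ge\kappa\,\Id$. By Lemma~\ref{lem:lower}, the total mass of $m_\vartheta$ is therefore at least $e^{-C\log^3K}$. It is finite by Lemma~\ref{lem:upper}. Since $\det G\le K^C$, negligible events have probability tending to zero under both $\eta^K$ and $\tilde\eta^K$.

Let $F$ be continuous on $\Omega$. Under $P_\beta$, the variable $y\mathbf 1_{y\le K^{1-\varepsilon}}F(X)$ is bounded by $CK^{1-\varepsilon}$, its variance is at most $CK^{1-\varepsilon}$, and its mean tends to $\int Fg_\beta$. Bernstein's inequality, applied to each half of the particles, shows that any fixed deviation of its empirical mean is negligible. This proves (ii). The same argument applies to $yH(X)=\tau\gamma^2$, and with \eqref{eq:tilt} it proves (iii).

\subsubsection*{Proof of (i)}

Let $\mathcal B$ be the event that (a), (b) and (c) hold and that there are more than $(1+\vartheta)q$ heavy particles. We must show that $m_\vartheta(\mathcal B)$ is a vanishing fraction of the total mass of $m_\vartheta$. We write $z=(y_k,X^k)_{k\le K}$, $\Phi_k=\Phi(X^k)$ and $H_k=H(X^k)$.

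\emph{Step 1: choice of a particle to release.} For $z\in\mathcal B$, there is a set $T$ of $q+1$ heavy particles such that
\begin{equation}\label{eq:det}
\text{if }\vartheta=1,\qquad \det G\le CK^{q\varepsilon}\det\sum_{k\notin T}G_k .
\end{equation}
Indeed, there are at most $K^\varepsilon$ heavy particles. Write the $G_k$ of each heavy particle, as well as the sum of all the other $G_k$, as a sum of $q$ nonnegative matrices of rank at most one. By the Cauchy--Binet formula, $\det G$ is a sum of at most $CK^{q\varepsilon}$ squared determinants. The largest involves at most $q$ heavy particles, and we choose $T$ among the others.

Take a nontrivial relation $\sum_{k\in T}r_k\Phi_k=0$, with its sign chosen so that $\sum_{k\in T}r_kH_k\le0$. Since $\sum r_k=0$, some $r_k$ is negative. Move the weights in the direction $(r_k)$ until one of them, say $y_j$, vanishes. Almost everywhere, the others remain positive, since a tie is a linear condition on $(y_k)_{k\in T}$ and we may eliminate variables outside $T$ in the definition of $Q$. Let $J=T\setminus\{j\}$ and write $\Phi_j=\sum_{i\in J}t_i\Phi_i$. We have obtained
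\begin{equation}\label{eq:pivot}
y_i':=y_i+t_iy_j>0\quad(i\in J),\qquad \sum_{i\in J}t_iH_i\le H_j .
\end{equation}

Thus, up to a null set, $\mathcal B$ is covered by events $\mathcal B(j,J,\mathbf k)\subset\mathcal B$, where $\mathbf k=(k_1,\dots,k_q)$. On such an event, the particles of $T=J\cup\{j\}$ are heavy and satisfy \eqref{eq:det} and \eqref{eq:pivot}, and $k_1,\dots,k_q\le K^\varepsilon$ are reference particles. The latter are light, so they are not in $T$.

\emph{Step 2: a change of variables.} Fix $(j,J,\mathbf k)$, and introduce an extra particle $(\hat y,\hat X)\in(0,\delta)\times U_1$. Write $\Phi(\hat X)=\sum_{i\le q}s_i\Phi_{k_i}$, where $|s_i|\le C$. We define a new configuration $z'$ as follows:
\begin{itemize}
\item particle $j$ is replaced by $(\hat y,\hat X)$;
\item for $i\in J$, $y_i$ is replaced by the $y_i'$ of \eqref{eq:pivot};
\item for $i\le q$, $y_{k_i}$ is replaced by $y_{k_i}-s_i\hat y$.
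\end{itemize}
For a small fixed $\delta$, the last quantities lie in $[1/2,3]$. By construction, $S_K(z')=S_K(z)$.

The coefficients $t_i$ and $s_i$ depend only on the positions. For fixed positions, the map $(z,\hat y,\hat X)\mapsto(z',y_j,X^j)$ acts on the $K+1$ weight variables as a shear followed by a transposition. It is therefore injective, and it preserves the product of the measure $\delta(S_K-K\bmu)\prod dy_k\,dX^k$ with the Lebesgue measure of the extra particle.

We now compare the densities. For $i\in J$ we have $y_i>K^{1-\varepsilon}$ and $y_i'\le K$, so $y_i^{-1/2}\le K^{\varepsilon/2}(y_i')^{-1/2}$. By \eqref{eq:pivot}, $\sum_{i\in J}y_i'H_i\le\sum_{k\in T}y_kH_k$. The factors of the reference particles change by bounded ratios. Finally, $G(z')\ge\frac14\sum_{k\notin T}G_k(z)$. Using \eqref{eq:det}, we see that the density $\varrho=(\det G)^{\vartheta/2}\prod_kp(y_k,X^k)$ satisfies
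\[
\varrho(z)\,p(\hat y,\hat X)\le CK^{q\varepsilon}\,\varrho(z')\,y_j^{-1/2}.
\]
In the image, $y_j\le K$ and $X^j\in A$. Moreover, $z'$ belongs to the event $\mathcal F(J)$ that the particles of $J$ lie in $A$ and that at most $K^\varepsilon+1$ particles do. The integral of $p$ over $(0,\delta)\times U_1$ is a positive constant, so integration gives
\[
m_\vartheta\big(\mathcal B(j,J,\mathbf k)\big)\le CK^{q\varepsilon+1/2}\,|A|\ m_\vartheta\big(\mathcal F(J)\big).
\]

\emph{Step 3: summation.} There are at most $K$ values of $j$ and $K^{q\varepsilon}$ values of $\mathbf k$. A given configuration belongs to at most $(K^\varepsilon+1)^q$ of the events $\mathcal F(J)$. By Lemma~\ref{lem:three}, $|A|\le CK^{-1.53(1-2\varepsilon)}$. The probability of $\mathcal B$ is therefore at most
\[
CK^{3/2+3q\varepsilon}\,|A|\le CK^{(3q+3.06)\varepsilon-0.03}\le CK^{-0.01},
\]
since $\varepsilon=1/(200(q+1))$. This completes the proof of Theorem~\ref{thm:part}. \qed

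\end{document}
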